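# A Classification of Recourse Matrices for Minimax Stochastic Linear Optimization with Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

We study minimax two-stage stochastic linear optimization with complete recourse, where only the mean and covariance of the right-hand side are known. The problem is NP-hard, and it has a semidefinite formulation with one block for each dual extreme point. We show that for every recourse matrix, in the worst case over second-stage costs and moments, this enumeration is optimal up to a quasi-polynomial. The complexity is governed by one parameter of the matrix, its linking rank $\omega$, which Gaussian elimination determines within a constant factor. A matrix with $m$ columns always admits an exact formulation of size $m^{O(\omega)}$. Conversely, whenever $\omega$ is large, there are costs and a mean for which every semidefinite formulation with the covariance in its objective has size at least $2^{\omega^c}$, even if relative error $1/\omega$ is allowed. Here $c>0$ is an absolute constant, and no complexity assumption is made. A minor-closed class of recourse matrices has exact formulations of polynomial size if and only if its linking rank is bounded. For each rational matrix of large linking rank, we also give a nonuniform reduction from maximum cut on $\omega^c$ nodes, both to the minimax problem and to convex quadratic maximization over the dual polytopes of that matrix.

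*Key words*: minimax stochastic optimization; moments; fixed recourse; semidefinite optimization; extension complexity

*MSC2020 subject classification*: Primary: 90C47, 90C22; secondary: 90C15, 90C60

**1. Introduction.** Fix an $r\times m$ recourse matrix $W$. The second-stage cost for a cost vector $q$ and a right-hand side $h$ is

$$\mathcal Q(h)=\min\{q'w: Ww=h,\ w\ge0\}=\max_{p\in\Pi(q)}h'p,\qquad \Pi(q):=\{p: W'p\le q\}.$$

We study the minimax problem

$$\min_{x\in X}\Big(c'x+\sup_{P\in\mathcal P}\mathbb E_P[\mathbb U(\mathcal Q(\tilde h-Tx))]\Big),\tag{1}$$

where $X$ is a polytope and $\mathbb U$ is a nondecreasing, convex, piecewise linear disutility function. The set $\mathcal P$ contains all distributions on $\mathbb R^r$ with mean $\mu$ and covariance $\Sigma$. The basic special case is the evaluation of

$$Z(\mu,\Sigma)=\sup_{P\in\mathcal P}\mathbb E_P[\mathcal Q(\tilde h)].\tag{2}$$

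Bertsimas et al. [3] proved that these problems are NP-hard. They also gave an exact semidefinite formulation of (1) in terms of the extreme points $p_1,\dots,p_N$ of $\Pi(q)$. For (2), after centering, it reads

$$Z(\mu,\Sigma)=\min_{Y,y,y_0}\ \Sigma\cdot Y+y_0\quad\text{s.t.}\quad\begin{pmatrix}Y&\frac12(y-p_i)\\ \frac12(y-p_i)'&y_0-\mu'p_i\end{pmatrix}\succeq0,\quad i=1,\dots,N.\tag{3}$$

Much later work seeks to avoid this enumeration. Natarajan et al. [15] give completely positive formulations, and Natarajan and Teo [14] express the bound through the convex hull of the points $(p_i,p_ip_i')$. Padmanabhan et al. [16] obtain compact formulations for some problems when only blocks of the covariance are specified. Qi and Yang [17] relate extreme-point generation to decision rules. On the negative side, hardness is known for particular structures, such as the multi-item newsvendor problem (Hanasusanto et al. [11]). The underlying norm maximization problem is hard on parallelotopes (Bodlaender et al. [6]).

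These results do not locate the boundary of tractability. A hardness proof is free to choose a convenient matrix, whereas a modeler is given one. Some other recourse structure could have exponentially many dual extreme points and still admit a compact formulation. We show that no such structure exists when the costs and moments are arbitrary.

The statement is in the spirit of the classification of Grohe [10] for constraint satisfaction. The difficulty here is that an arbitrary real matrix need not contain any combinatorial pattern, and the moment problem probes $\Pi(q)$ only through convex quadratic functions. Bhattiprolu et al. [5] relate the approximability of quadratic maximization over a convex body to its type 2 constant. That parameter does not decide exact solvability, because it barely distinguishes an ellipsoid from a body close to one.

**1.1. Contributions and paper outline.** We work under two assumptions.

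**Assumption 1.** *The recourse is complete:* $\{Ww:w\ge0\}=\mathbb R^r$.

**Assumption 2.** *The data satisfy $q\ge0$ and $\Sigma\succ0$.*

Thus $\Pi(q)$ is a polytope containing the origin, and $Z\ge0$. Any nonempty dual polytope can be translated so that $q\ge0$. Let $N(W)$ be the largest number of extreme points of $\Pi(q)$ over all $q$.

**Definition 1.** The *linking rank* $\omega(W)$ is the least rank of $W-BD$, where $B$ is any $r\times r$ matrix and $D$ is a nonnegative $r\times m$ matrix with at most one nonzero entry in each column.

The matrix $D$ represents generalized upper bound constraints, and $\omega$ measures the coupling among them. For example, $\omega\le\min(r,m-r)$. The recourse function $\max_i h_i$, which underlies the facility location model in [3], has $W=[\mathbf 1,-\mathbf 1,-I]$ and $\omega=1$. Simple recourse, $W=[I,-I]$, has $\omega=\Theta(r)$.

**Definition 2.** Fix $W,q,\mu$. A *formulation of size $s$* is a set

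$$\mathcal C=\{(Y,y_0):\ \mathcal A(Y,y_0,u)\succeq0\text{ for some }u\},$$

where $\mathcal A$ is an affine map into the symmetric $s\times s$ matrices. It is *$\epsilon$-accurate* if

$$\Big|\inf_{(Y,y_0)\in\mathcal C}(\Sigma\cdot Y+y_0)-Z(\mu,\Sigma)\Big|\le\epsilon Z(\mu,\Sigma)\quad\text{for all }\Sigma\succ0,$$

and *exact* if this holds with $\epsilon=0$. We write $\operatorname{sc}(W)$ for the least $s$ such that every pair $(q,\mu)$ has an exact formulation of size at most $s$.

The map $\mathcal A$ may depend on $W,q,\mu$ in any way. Our main result is that, for an absolute constant $c>0$ and every matrix whose linking rank $\omega$ exceeds an absolute constant,

$$2^{\omega^c}\ \le\ \operatorname{sc}(W)\ \le\ (r+1)N(W)\ \le\ (m+1)^{3\omega+1}.\tag{4}$$

The paper is organized as follows.

1. In §2, we prove the upper bounds in (4). We also compute $\omega$ within a constant factor and show that large linking rank forces one of two types of minor.

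2. In §3, we use these minors to choose costs for which $\Pi(q)$ has a wide face on which no single slack can be large.

3. In §4, we show that such a face has an affine image whose farthest points from the origin approximately encode the vertices of a hypercube.

4. In §5, we prove the lower bound in (4), also for approximate formulations. We derive a dichotomy for minor-closed classes and a nonuniform reduction from maximum cut.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the spectral norm of a matrix. Constants in $O(\cdot)$ are absolute, and "large" means larger than an absolute constant.

**2. Linking rank.** We first show that small linking rank makes (3) small. We then identify the obstructions to small linking rank.

**2.1. Semidefinite optimization formulation.**

**Theorem 2.1.** *With $\omega=\omega(W)$, we have $N(W)\le(m+1)^{3\omega}$ and $\operatorname{sc}(W)\le(r+1)N(W)$. For rational data, the extreme points of $\Pi(q)$ can be listed in time polynomial in the input length and $(m+1)^{\omega}$.*

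*Proof.* Write $W=BD+UV$, where $U$ has $\omega$ columns. For $p\in\Pi(q)$, put $z=U'p$. If column $j$ of $D$ has its nonzero entry $d_j$ in row $i(j)$, then constraint $j$ reads

$$(B'p)_{i(j)}\le f_j(z):=(q_j-V_j'z)/d_j.$$

If that column is zero, the constraint reads $0\le f_j(z):=q_j-V_j'z$.

Let $I$ be the set of indices $i$ for which no constraint with $i(j)=i$ is tight. For $i\notin I$, the tight constraints with $i(j)=i$ are those that minimize $f_j(z)$. Hence the set of tight constraints is determined by $I$ and the signs of the functions $f_j$ and $f_j-f_l$ at $z$.

A family of $\ell$ affine functions on $\mathbb R^\omega$ has at most $\sum_{i\le\omega}2^i\binom{\ell}{i}\le(2\ell+1)^\omega$ sign patterns. Here $\ell\le m(m+1)/2$, which gives at most $(m+1)^{2\omega}$ patterns. At an extreme point the tight columns span $\mathbb R^r$. They lie in the span of $U$ and the columns $B_i$, $i\notin I$, so $|I|\le\omega$. This leaves at most $(r+1)^\omega$ choices of $I$ and proves the first bound. The second follows from (3).

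To list the extreme points, perturb $q$ lexicographically. The perturbed polytope is nondegenerate and has at most $N(W)$ extreme points, so a search by pivots lists its feasible bases. Every extreme point of $\Pi(q)$ arises from one of these bases. □

Together with [3, Theorem 3.2], this gives an exact formulation of (1) of polynomial size whenever $\omega$ is bounded.

**2.2. Unavoidable minors.** Let $E\subseteq\mathbb R^m$ be the row space of $W$. For disjoint index sets $J$ and $J_0$, define

$$E(J,J_0)=\{v_J:\ v\in E,\ v_{J_0}=0\}.$$

We call this subspace a *minor* of $W$, and use the same word for a matrix whose rows form a basis of it. It arises by eliminating the recourse variables in $J_0$, with their signs freed, and deleting those outside $J\cup J_0$. A minor of a minor is a minor.

Up to a permutation of coordinates, a minor has

- *type I and order $k$* if it is the kernel of $[A_1\ A_2\ A_3]$, with three nonsingular $k\times k$ blocks;
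- *type II and order $k$* if it is the kernel of $[\operatorname{diag}(d)\ \ I]$, with $d\in\mathbb R^k$ and $d>0$.

**Theorem 2.2.** *Gaussian elimination computes, in polynomially many arithmetic operations, an integer $k^*$ with $k^*/5\le\omega(W)\le4k^*$. For every $1\le k\le k^*$, the matrix $W$ has a minor of order $k$ and of type I or II.*

*Proof.* Row operations and column permutations preserve $\omega$, so assume $W=[I,-M']$. Then $E=\{(x,-Mx):x\in\mathbb R^r\}$.

We maintain a set $R$ of rows of $M$ and disjoint sets $J_1,J_2$ of columns such that $M_{R,J_1}$ and $M_{R,J_2}$ are nonsingular. Initially all three sets are empty. For $i\notin R$ and $a\in\{1,2\}$, subtract from row $M_i$ the combination of the rows in $R$ that agrees with it on $J_a$. Let $\rho_i^a$ be the result, restricted to the columns outside $J_1\cup J_2$. If $\rho_i^1(j)\ne0$ and $\rho_i^2(l)\ne0$ for some $j\ne l$, add $i,j,l$ to $R,J_1,J_2$, respectively. Both submatrices remain nonsingular.

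When this process stops, every $i\notin R$ has $\rho_i^1=0$, or $\rho_i^2=0$, or exactly one nonzero entry in $\rho_i^1$. Let $J_3$ be the set of columns $j$ for which some row $i(j)$ has $\rho_{i(j)}^1=d_je_j$ with $d_j>0$. Put $k^*=\max(|R|,|J_3|)$.

Consider the span of the rows in $R$ and the unit vectors indexed by $J_1\cup J_2\cup J_3$. Modulo this span, every row of $-M$ is a nonnegative multiple of a unit vector. Therefore $\omega\le3|R|+|J_3|\le4k^*$.

If $k\le|R|$, take the sets $R,J_1,J_2$ after $k$ steps and set the other coordinates of $x$ to zero. This gives the type I minor $\ker[M_{R,J_1}\ M_{R,J_2}\ I]$. If $k\le|J_3|$, choose $k$ elements of $J_3$. Require $M_Rx=0$, and let $x$ be supported on $J_1$ and the chosen elements. The chosen coordinates remain free, and $M_{i(j)}x=d_jx_j$ for each of them. This gives a type II minor.

It remains to prove that a minor $\ker A$ of either type has order $k\le5\omega$. Let $B,D$ attain the linking rank. The row spaces of $W$ and $D$ share a subspace of codimension at most $\omega$ in each, and this property passes to minors. The corresponding minor of $D$ has a basis $g_1,\dots,g_\ell$ of nonnegative vectors with disjoint supports. Thus $\ell\ge\dim\ker A-\omega$, and the vectors $Ag_i$ have rank at most $\omega$.

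In type I, at least $2\ell-3k\ge k-2\omega$ of the $g_i$ have a single nonzero coordinate. A third of these coordinates lie in one block, so $(k-2\omega)/3\le\omega$. In type II, the matrix $[Ag_1\cdots Ag_\ell]$ has no zero column and at most two nonzero entries in each row. Its rank is at least $\ell/2$, so $(k-\omega)/2\le\omega$. □

**3. Spread faces.** Fix the constants $\theta=1/100$ and $\alpha=\theta^2/4$. For an integer $k$, write

$$\eta=k^{-\alpha/8}.$$

**Definition 3.** The matrix $W$ has a *spread face of order $k$* if there are disjoint sets $J,J_0$ with $|J|\le3k$, and costs $q\ge0$ with $q_J>0$ and $q_{J_0}=0$, having the following property. Let $K\subseteq\mathbb R_+^J$ be the image of the face $\mathcal F=\{p\in\Pi(q):W_{J_0}'p=0\}$ under the slack map

$$s(p)=\frac1{1000k}\big(1-W_j'p/q_j\big)_{j\in J}.$$

Then, for a standard normal vector $g$,

$$\max_{s\in K}\|s\|_1\le1,\qquad\max_{s\in K}|s|\le\eta,\qquad\mathbb E\max_{s\in K}g's\ge\frac1{\log k}.\tag{5}$$

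The second condition distinguishes $K$ from a simplex, where one slack can carry all the mass. We obtain it by selecting columns at random.

**3.1. Random selection of columns.** We begin with an approximate form of the scaling of Barthe [1] and Forster [8].

**Lemma 3.1.** *Let $\hat A=[A_1\ A_2\ A_3]$ have nonsingular $k\times k$ blocks. Positive column scalings and row operations transform $\hat A$ into a matrix $A$ with $AA'=I$ whose columns satisfy $1/4\le|a_j|^2\le1/2$. If $\hat A$ is rational, the column scalings can be rational of polynomial length.*

*Proof.* Let $f(t)=\log\det(\sum_je^{t_j}\hat a_j\hat a_j')-\frac13\sum_jt_j$. Bound the determinant below by the Cauchy–Binet term of each block, and average the logarithms. This gives $f(t)\ge\frac13\sum_{i=1}^3\log(\det A_i)^2$.

Hence $f(t)+\|t\|_1/24$ has a minimizer. There $|\partial_jf|\le1/24$ and $\|t\|_1\le24(f(0)-\inf f)$. Scale column $j$ by $e^{t_j/2}$ and orthonormalize the rows. Then $|a_j|^2=1/3+\partial_jf$. The required bounds survive rounding the scalings to relative accuracy $1/100$. □

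**Lemma 3.2.** *Let $A$ be as in Lemma 3.1, with $k$ large. There is a set $J$ of at least $1.4k$ columns such that every $s\ge0$ with $A_Js=A_J\mathbf 1$ satisfies*

$$\|s\|_1\le900k,\qquad\|s\|_\infty\le1000k^{1-\alpha/4}.$$

*Proof.* Let $g\in\mathbb R^k$ be standard normal, and put $x_j=a_j'g$. Given $g$, form a random set $S$ by including each $j$ independently with probability

$$\psi(x_j)=1-\exp\big(-(x_j-\theta)^+/\theta\big).$$

Then $x_j>\theta$ for all $j\in S$. Also, the derivative satisfies $0\le\dot\psi\le(1-\psi)/\theta$ almost everywhere.

*Step 1: A certificate for one coordinate.* Fix an index $i$. For $t\ge1$, define

$$V_S(t)=\max\{t\,a_i'u-\tfrac12|u|^2:\ a_j'u\ge-1\ \text{for all }j\in S\}.$$

The maximizer $u_S$ is the projection of $ta_i$ on a convex set containing the origin, so $|u_S|\le t$. It depends on $g$ only through $S$. The function $V_S$ is continuously differentiable, with $\dot V_S=a_i'u_S$. The optimality conditions give multipliers $\lambda_j\ge0$ such that

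$$u_S=ta_i+\sum_{j\in S}\lambda_ja_j,\qquad\sum_{j\in S}\lambda_j=V_S-\tfrac12|u_S|^2,\qquad V_S\le t\,a_i'u_S\le2V_S.\tag{6}$$

Put $y_S=t/V_S$. Then $t\dot y_S=-y_S|u_S|^2/(2V_S)$. Since $u=a_i$ is feasible, $V_S(1)\ge1/8$, and hence $y_S\le8$ for all $t\ge1$. Define

$$w_S=\mathbf 1_{\{i\in S\}}\,y_S/V_S,\qquad\bar y(t)=\mathbb E[\mathbf 1_{\{i\in S\}}\,y_S].$$

We have $\bar y=\mathbb E[w_SV_S]$ and $t\,d\bar y/dt=-\frac12\mathbb E[w_S|u_S|^2]$.

*Step 2: The function $\bar y$ decays polynomially.* We estimate $\mathbb E[w_S\,g'u_S]$ in two ways. If $i\in S$, then (6) gives $g'u_S\ge\theta\sum_j\lambda_j$. Therefore

$$\mathbb E[w_S\,g'u_S]\ge\theta\bar y-\tfrac\theta2\,\mathbb E[w_S|u_S|^2].\tag{7}$$

The vector field $g\mapsto\mathbb E[w_Su_S\mid g]$ is multilinear in the numbers $\psi(x_j)$, so it is bounded and Lipschitz. Write $S+j$ and $S-j$ for $S$ with $j$ added or removed. Gaussian integration by parts yields

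$$\mathbb E[w_S\,g'u_S]=\sum_j\mathbb E\big[\dot\psi(x_j)\,a_j'(w_{S+j}u_{S+j}-w_{S-j}u_{S-j})\big].\tag{8}$$

Since $w_{S-i}=0$, the term $j=i$ is at most $16/(\theta t)$ by (6).

Now let $j\ne i$. If $a_j'u_{S-j}\ge-1$, adding constraint $j$ changes neither the maximizer nor the value, and the difference in (8) is zero. Otherwise the constraint becomes tight, so $a_j'u_{S+j}=-1$, while $|a_j'u_{S-j}|>1$. In both cases,

$$a_j'(w_{S+j}u_{S+j}-w_{S-j}u_{S-j})\le w_{S-j}(a_j'u_{S-j})^2.$$

Because $\dot\psi\le(1-\psi)/\theta$, the $j$th term of (8) is at most $\theta^{-1}\mathbb E[\mathbf 1_{\{j\notin S\}}w_S(a_j'u_S)^2]$. Summing and using $AA'=I$, we get

$$\mathbb E[w_S\,g'u_S]\le\theta^{-1}\mathbb E[w_S|u_S|^2]+16/(\theta t).$$

Combining this with (7) gives $\alpha\bar y+t\,d\bar y/dt\le4/t$. Multiply by $t^{\alpha-1}$ and integrate from $1$, using $\bar y(1)\le8$. The result is

$$\bar y(t)\le13\,t^{-\alpha}.\tag{9}$$

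*Step 3: Choice of $J$.* Take $t=\sqrt k$. Let $J$ consist of the indices $i\in S$ with $x_i\le3$ whose certificate satisfies $y_S\le k^{-\alpha/4}$.

The density of $x_i$ is at most $0.8$, so $\mathbb P(i\in S)\ge1/2-1.6\theta=0.484$. Also $\mathbb P(x_i>3)\le e^{-9}$. By (9) and Markov's inequality, the last requirement removes probability at most $13k^{-\alpha/4}$. For large $k$, some outcome therefore has $|J|\ge1.4k$. Fix it.

Let $s\ge0$ satisfy $A_Js=A_J\mathbf 1$. Taking the inner product with $g$ gives $\theta\|s\|_1\le9k$. For $i\in J$, let $u$ be its certificate. By (6), $a_i'u\ge1/y_S\ge k^{\alpha/4}$. All the numbers $1+a_j'u$, $j\in J$, are nonnegative, so

$$k^{\alpha/4}s_i\le\sum_{j\in J}s_j(1+a_j'u)=\|s\|_1+\sum_{j\in J}a_j'u\le900k+\sqrt{3k}\,|u|\le1000k.\qquad\square$$

**3.2. Construction of the costs.**

**Theorem 3.1.** *If $k$ is large and $k\le\omega(W)/4$, then $W$ has a spread face of order $k$. So does some minor of $W$ that has complete recourse and at most $3k$ columns. If $W$ is rational, the costs can be rational of polynomial length.*

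*Proof.* We first find $J,J_0$ and $q_J>0$ such that the subspace $E_*=\operatorname{diag}(q_J)^{-1}E(J,J_0)$ has dimension at least $0.4k$, and all points of

$$K_0=(\mathbf 1+E_*)\cap\mathbb R_+^J$$

satisfy the two bounds of Lemma 3.2. Apply Theorem 2.2. For a type II minor, take $q_J=(\mathbf 1,d)$, so that $K_0=\{(\mathbf 1+x,\mathbf 1-x):x\in[-1,1]^k\}$. For a type I minor, apply Lemmas 3.1 and 3.2. Add the unselected columns to $J_0$, and let $q_J$ consist of the column scalings. Then $E_*=\ker A_J$.

Set $q_{J_0}=0$. For each extreme point of $K_0$, choose a vector $p$ with $W_{J_0}'p=0$ that produces it. Make the remaining costs so large that all these vectors lie in $\Pi(q)$. For rational data, polynomial length suffices by Cramer's rule. The set $K$ in Definition 3 is then $K_0/(1000k)$. The first two conditions in (5) follow, since $|s|^2\le\|s\|_1\|s\|_\infty$.

For the third condition, let $\zeta$ be the projection of $g$ on $E_*$, and let $b=3\sqrt{\log k}$. Choose the point $\mathbf 1+\zeta/b\in K_0$ if $\|\zeta\|_\infty\le b$, and the point $\mathbf 1$ otherwise. The second case has probability $O(k^{-3})$. Hence

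$$\mathbb E\max_{s\in K_0}g's\ge b^{-1}\,\mathbb E\big[|\zeta|^2\mathbf 1_{\{\|\zeta\|_\infty\le b\}}\big]\ge0.3k/b,$$

which exceeds $1000k/\log k$ for large $k$.

Finally, the minor $E(J,J_0)$ with costs $q_J$ yields the same set $K$. Since $K_0$ is bounded, this subspace contains no nonzero nonnegative vector. By Farkas' lemma, the minor has complete recourse. □

**4. Encoding a hypercube.** In this section, $K\subseteq\mathbb R_+^J$ satisfies (5) with $|J|\le3k$ and $k$ large. Its support function

$$\varphi(h)=\max_{s\in K}h's$$

is convex. It is $1$-Lipschitz for $\|\cdot\|_\infty$ and $\eta$-Lipschitz for $|\cdot|$.

For a Gaussian matrix $G$ with few columns, $\varphi(Gz)$ is almost constant on the unit sphere. This is Milman's proof of Dvoretzky's theorem [13]. We perturb the rows of $G$ so that the deviation from a constant follows a prescribed polynomial. The closest earlier construction is that of Bhattiprolu [4], who tests proximity to the hypercube by the $\ell_1$ norm of a random affine map built from Gaussian scale mixtures. Here the function $\varphi$ is not ours to choose, and we know only (5).

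Fix $4\le n\le k$. The symbol $\Lambda$ denotes a bound of the form $C(n\log k)^C$, where the absolute constant $C$ may increase from line to line.

**4.1. Two polynomials.** Write $z=(x,y,U)\in\mathbb R^d$, where $x,y\in\mathbb R^n$ and $U$ is a symmetric $n\times n$ matrix with zero diagonal. Thus $d=2n+\binom n2$ and $|z|^2=|x|^2+|y|^2+|U|^2$. Let $x\odot y$ be the off-diagonal part of $(xy'+yx')/2$. Define

$$\pi_3(z)=\frac{3^{3/2}\,U\cdot(x\odot y)}{\sqrt{1-1/n}},\qquad\pi_4(z)=\frac{4\,|x\odot y|^2}{1-1/n}.$$

Put $\rho=(3n)^{-1/2}$ for $\pi_3$ and $\rho=(2n)^{-1/2}$ for $\pi_4$. Let $\operatorname{dist}(x)$ be the distance from $x$ to $\rho\{\pm1\}^n$.

**Lemma 4.1.** *Let $\pi\in\{\pi_3,\pi_4\}$. Every unit vector $z$ satisfies $|\pi(z)|\le1$ and $\operatorname{dist}(x)^2\le O(n^2)(1-|\pi(z)|)$. For each $v\in\{\pm1\}^n$, there are four unit vectors with sum zero, each having $x=\pm\rho v$ and $\pi(z)=1$.*

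*Proof.* For unit vectors $\hat x,\hat y$ with $a=\hat x'\hat y$, direct expansion gives

$$|\hat x\odot\hat y|^2=1-\frac1n-\Big(\frac12-\frac1n\Big)(1-a^2)-\sum_i\Big(\hat x_i\hat y_i-\frac an\Big)^2.\tag{10}$$

The two bounds are trivial if $x$ or $y$ is zero. Otherwise let $\hat x,\hat y$ be their directions. Then $|\pi(z)|\le b\,|\hat x\odot\hat y|/\sqrt{1-1/n}$, where $b=3^{3/2}|x||y||U|$ for $\pi_3$ and $b=4|x|^2|y|^2$ for $\pi_4$. In these two cases, respectively,

$$b^2\le\tfrac{27}4|x|^2(1-|x|^2)^2\le1-\tfrac14(3|x|^2-1)^2,\qquad b\le1-(2|x|^2-1)^2.$$

Thus $e:=1-|\pi(z)|\ge0$, and $\big||x|-\rho\sqrt n\big|=O(\sqrt e)$. Moreover, the last two terms in (10) are $O(e)$.

After a change of sign of $\hat y$ if necessary, it follows that $|\hat x-\hat y|=O(\sqrt e)$ and $|\hat x_i^2-1/n|=O(\sqrt e)$. Hence $\big||\hat x_i|-n^{-1/2}\big|=O(\sqrt{ne})$, which proves the distance bound.

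For the last claim, take the vectors $(a\rho v,\,b\rho v,\,abU_0)$ with $a,b\in\{\pm1\}$. For $\pi_3$, let $U_0$ be the positive multiple of $v\odot v$ of norm $3^{-1/2}$. For $\pi_4$, let $U_0=0$. □

**4.2. Sensitivity to higher moments.** We next show that the expectation of $\varphi$ responds to skewness or to kurtosis. This is where the nonnegativity of the slacks is used.

Let $\bar\sigma=20\log k$. For $i\in J$, let $\sigma_i$ have density proportional to $\sigma^{-4}$ on $[1,\bar\sigma]$, and let $t_i$ be standard normal, all independent. We use the Hermite polynomials $\mathrm{He}_0,\dots,\mathrm{He}_3$, namely $1$, $t$, $t^2-1$, and $t^3-3t$.

**Lemma 4.2.** *There are $j\in\{2,3\}$ and a measurable function $\chi:[1,\bar\sigma]\to\{\pm1\}$ such that the convex function*

$$F(\vartheta)=\mathbb E\,\varphi\Big(\big(\sigma_i(t_i+\vartheta\,\chi(\sigma_i)\mathrm{He}_j(t_i))\big)_{i\in J}\Big)$$

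*satisfies $F(0)\ge1/\log k$, and $F(\vartheta)\ge F(0)+\vartheta/\bar\sigma^2$ for all $\vartheta\ge0$.*

*Proof.* Put $h_i=\sigma_it_i$. Since $\sigma_i\ge1$, Jensen's inequality and (5) give $F(0)=\mathbb E\varphi(h)\ge1/\log k$. Almost surely $\nabla\varphi(h)$ exists, lies in $K$, and satisfies $h'\nabla\varphi(h)=\varphi(h)$. Define

$$u(y)=\sum_{i\in J}\mathbb E[\partial_i\varphi(h)\mid h_i=y],\qquad a_j(\sigma)=\mathbb E_t[u(\sigma t)\mathrm{He}_j(t)].$$

The function $u$ is bounded and nonnegative. By independence, for every integrable function $f$,

$$\mathbb E\sum_i\partial_i\varphi(h)f(\sigma_i,t_i)=\mathbb E[u(\sigma t)f(\sigma,t)].$$

In particular, $\mathbb E\,a_0(\sigma)\le1$ and $\mathbb E[\sigma a_1(\sigma)]=F(0)$. With $\chi=\operatorname{sign}a_j$, the gradient inequality gives

$$F(\vartheta)\ge F(0)+\vartheta b_j,\qquad b_j:=\mathbb E[\sigma|a_j(\sigma)|].$$

It therefore suffices to rule out $b_2,b_3\le\bar\sigma^{-2}$. Suppose both inequalities hold. Differentiating the normal density with respect to its scale gives

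$$\frac{d}{d\sigma}a_0=\frac{a_2}{\sigma},\qquad\frac{d}{d\sigma}\frac{a_1}{\sigma}=\frac{a_3}{\sigma^2}.$$

The density of $\sigma$ is at least $3\sigma^{-4}$. Hence on $[1,\bar\sigma]$, the function $a_0$ varies by at most $1/3$, and $a_1/\sigma$ varies by at most $1/(3\bar\sigma)$. It follows that $a_0(\bar\sigma)\le4/3$. Since $\mathbb E\sigma^2\le3$, the function $a_1/\sigma$ is somewhere at least $1/(3\log k)$. Thus $a_1(\bar\sigma/2)\ge19/6$.

On the other hand, a change of variables and $u\ge0$ give

$$a_1(\bar\sigma/2)=\mathbb E_t\big[u(\bar\sigma t)\,4te^{-3t^2/2}\big]\le2a_0(\bar\sigma)\le8/3.$$

This is a contradiction. □

**4.3. The linear map.**

**Theorem 4.1.** *For one of the two values of $\rho$, there is a matrix $G\in\mathbb R^{J\times d}$, with rational entries of $O(\log k)$ bits, having the following properties.*

(a) *Every unit vector $z=(x,y,U)$ satisfies*

$$\varphi(Gz)\le1+\Lambda\eta-\frac{\sqrt\eta}{\Lambda}\operatorname{dist}(x)^2.$$

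(b) *For each $v\in\{\pm1\}^n$, there are four unit vectors with sum zero, each having $x=\pm\rho v$ and $\varphi(Gz)\ge1-\Lambda\eta$.*

*Proof.* Take $j,\chi,F$ from Lemma 4.2. Put $\pi=\pi_{j+1}$ and $\tau=\sqrt\eta$.

*Step 1: The rows.* For independent standard normal vectors $g,\hat g\in\mathbb R^d$, define the real polynomial map

$$V(g)=\frac1{j+1}\,\mathbb E_{\hat g}\,\nabla\pi(g+\mathrm i\hat g),\qquad\mathrm i=\sqrt{-1}.$$

It satisfies $|V(g)|\le\Lambda(1+|g|)^3$. We claim that for every unit vector $z$,

$$\mathbb E[z'V(g)\mid z'g=t]=\pi(z)\,\mathrm{He}_j(t).\tag{11}$$

Write $g+\mathrm i\hat g=(t+\mathrm i\hat t)z+\zeta$, with $\zeta$ orthogonal to $z$. The vector $\zeta$ is independent of $(t,\hat t)$, and its law is invariant under multiplication by complex numbers of modulus one. Hence all terms of positive degree in $\zeta$ have mean zero. By Euler's identity, what remains is $\pi(z)\,\mathbb E_{\hat t}(t+\mathrm i\hat t)^j$, which proves (11).

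Let $G$ have independent rows

$$G_i=\sigma_i\big(g_i+\tau\chi(\sigma_i)V(g_i)\big),$$

where the $g_i$ are standard normal and independent of the $\sigma_i$.

*Step 2: The expectation.* Fix a unit vector $z$, and put $t_i=z'g_i$ and $\vartheta=\tau\pi(z)$. By (11),

$$G_i'z=X_i+\tau\sigma_i\xi_i,\qquad X_i=\sigma_i\big(t_i+\vartheta\chi(\sigma_i)\mathrm{He}_j(t_i)\big).$$

Given $(\sigma,t)$, the variables $\xi_i$ are independent with mean zero. Jensen's inequality gives $\mathbb E\varphi(Gz)\ge F(\vartheta)$.

For an upper bound, let $\xi^*$ be a conditionally independent copy of $\xi$. Gaussian tail bounds provide a number $B\le\Lambda$, independent of $z$, such that

$$\sum_i\mathbb E(|\xi_i-\xi_i^*|-B)^+\le1/k,\qquad\sum_i\mathbb E\big[|G_i|\mathbf 1_{\{|G_i|>B\}}\big]\le1/k.\tag{12}$$

Let $\varepsilon$ be a vector of independent random signs and $\hat t$ an independent standard normal vector. With products and absolute values taken coordinatewise,

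$$\begin{aligned}\mathbb E\varphi(Gz)&\le\mathbb E\varphi(X+\tau\sigma\varepsilon|\xi-\xi^*|)\\&\le\mathbb E\varphi(X+\tau B\sigma\varepsilon)+\bar\sigma/k\\&\le\mathbb E\varphi(X+2\tau B\sigma\hat t)+\bar\sigma/k.\end{aligned}$$

The first line is Jensen's inequality and symmetry. The second uses (12) and the fact that $\mathbb E_\varepsilon\varphi(X+a\varepsilon)$ is even and convex in each $a_i$. The third uses the same fact, Jensen's inequality, and $2\mathbb E|\hat t_i|\ge1$.

The vector $\bar t=(t+2\tau B\hat t)/\sqrt{1+4\tau^2B^2}$ is standard normal and independent of $\sigma$. Moreover,

$$\mathbb E\|t+2\tau B\hat t-\bar t\|_\infty\le\Lambda\tau^2,\qquad\mathbb E\|\mathrm{He}_j(t)-\mathrm{He}_j(\bar t)\|_\infty\le\Lambda\tau.$$

Since $|\vartheta|\le\tau$, replacing $X+2\tau B\sigma\hat t$ by $\sigma(\bar t+\vartheta\chi(\sigma)\mathrm{He}_j(\bar t))$ changes the expectation by at most $\Lambda\tau^2$. We conclude that

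$$|\mathbb E\varphi(Gz)-F(\tau\pi(z))|\le\Lambda\eta.\tag{13}$$

*Step 3: Concentration.* Replace each row of norm greater than $B$ by zero. By (12), the estimate (13) still holds.

Talagrand's inequality [19] states that a convex $\eta$-Lipschitz function of independent variables in $[-B,B]$ differs from its median by more than $\lambda$ with probability at most $4\exp(-\lambda^2/(16\eta^2B^2))$. In particular, its mean and median differ by $O(\eta B)$. Apply this at each point of an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Both $\varphi(Gz)$ and its mean are $B$-Lipschitz in $z$. Hence some outcome $G$ satisfies

$$|\varphi(Gz)-F(\tau\pi(z))|\le\Lambda\eta\quad\text{for all unit vectors }z.$$

*Step 4: Normalization.* The polynomial $\pi_4$ is nonnegative, and $\pi_3$ is odd. If $\pi=\pi_3$ and $F(-\tau)>F(\tau)$, replace $G$ by $-G$ and $F(\vartheta)$ by $F(-\vartheta)$. In every case, convexity and Lemma 4.2 now give

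$$F(\tau\pi(z))\le F(\tau)-(1-|\pi(z)|)\big(F(\tau)-F(0)\big)\le F(\tau)-(1-|\pi(z)|)\,\tau/\bar\sigma^2.$$

Also $1/\log k\le F(\tau)\le\Lambda$. Divide $G$ by $F(\tau)$ and round its entries to multiples of $k^{-3}$. Both claims follow from Lemma 4.1. □

**5. Complexity for an arbitrary recourse matrix.** We now convert the geometry of §4 into moment data. For a symmetric $n\times n$ matrix $C$, let

$$\operatorname{opt}(C)=\max_{v\in\{\pm1\}^n}v'Cv.$$

Let $\mathcal G$ be the set of positive semidefinite $d\times d$ matrices of trace one.

**5.1. Construction of the moments.**

**Lemma 5.1.** *There is an absolute constant $c_1>0$ with the following property. Suppose $W$ has a spread face of large order $k$, with costs $q$. Put $n=\lfloor k^{c_1}\rfloor$ and $\delta=1/(10n)$. Then there are a mean $\mu$, a number $\Delta$ with $3/(k\delta)\le\Delta\le1$, and affine maps $\Sigma(\Gamma)\succ0$ and $X(\Gamma)$ on $\mathcal G$ such that*

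$$f(\Gamma):=\frac{Z(\mu,\Sigma(\Gamma))-1}{\Delta}$$

*satisfies:*

(a) *$C\cdot X(\Gamma)+f(\Gamma)\le\operatorname{opt}(C)+\delta$ whenever $\Gamma\in\mathcal G$ and $\|C\|\le1$;*

(b) *for each $v\in\{\pm1\}^n$, some $\Gamma_v\in\mathcal G$ has $X(\Gamma_v)=vv'$ and $f(\Gamma_v)\ge-\delta$.*

*For rational $W$ and $q$, the mean, $\Delta$, and the two maps can be rational of polynomial length.*

*Proof.* Take $G$ from Theorem 4.1. Let $\gamma$ be a power of two within a factor two of $\eta^{3/4}$, and put $\Delta=\gamma\rho^2/2$. Choose $c_1$ so small that $\Lambda\eta^{1/4}\to0$ for each of the finitely many bounds $\Lambda$ used below. For large $k$, we then have $\Lambda\eta\le\Delta\delta$, and in particular $3/k\le\Delta\delta$.

*Step 1: A quadratic majorant.* Let $\|C\|\le1$. For a unit vector $z$, we have $x'Cx\le\rho^2\operatorname{opt}(C)+2\operatorname{dist}(x)$. With $\beta=\sqrt\eta/\Lambda$, Theorem 4.1(a) gives

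$$\max_{t\ge0}\big[2t\varphi(Gz)-t^2(1-\gamma x'Cx)\big]\le\frac{(1+\Lambda\eta-\beta\operatorname{dist}(x)^2)^2}{1-\gamma x'Cx}.$$

The logarithm of the right side is at most

$$2\Lambda\eta-2\beta\operatorname{dist}(x)^2+\gamma\rho^2\operatorname{opt}(C)+2\gamma\operatorname{dist}(x)+\gamma^2.$$

The two terms involving the distance sum to at most $\gamma^2/(2\beta)\le\Lambda\eta$. Also $|\rho^2\operatorname{opt}(C)|\le1$ and $\gamma^2=O(\eta)$. Exponentiating, we obtain for all $z\in\mathbb R^d$

$$2\varphi(Gz)\le|z|^2-\gamma x'Cx+1+\gamma\rho^2\operatorname{opt}(C)+\Lambda\eta.\tag{14}$$

*Step 2: The mean.* Write the affine map $G's(p)$ as $H'p+b$. Put $\mu=\lambda\sum_{j\in J_0}W_j$, with $\lambda>0$. On $\Pi(q)$ we have $\mu'p\le0$, with equality exactly on the face $\mathcal F$. Thus

$$\Psi(z):=\mathcal Q(\mu+Hz)+b'z=\max_{p\in\Pi(q)}\big[\mu'p+z'(H'p+b)\big]\ \ge\ \varphi(Gz).$$

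Choose $\lambda$ so large that $\mu'p+|H'p+b|^2\le0$ at every extreme point outside $\mathcal F$. Such a point contributes at most $|z|^2/2$ to $2\Psi(z)$, which is below the right side of (14). The points of $\mathcal F$ contribute $2\varphi(Gz)$. Hence (14) also holds with $\Psi(z)$ in place of $\varphi(Gz)$.

*Step 3: The covariance.* Choose $\nu>0$ with $\sqrt{r\nu}\,\max_{p\in\Pi(q)}|p|\le\eta$. Define

$$\Sigma(\Gamma)=H\Gamma H'+\nu I,\qquad X(\Gamma)=\Gamma_{xx}/\rho^2,$$

where $\Gamma_{xx}$ is the block corresponding to $x$. For rational data, Cramer's rule shows that $\lambda$ and $\nu$ can have polynomial length.

Let $\tilde h$ have mean $\mu$ and covariance $\Sigma=\Sigma(\Gamma)$. Put

$$z=\Gamma H'\Sigma^{-1}(\tilde h-\mu),\qquad e=\nu\Sigma^{-1}(\tilde h-\mu).$$

Then $\tilde h=\mu+Hz+e$. Both vectors have mean zero, with $\mathbb E[zz']\preceq\Gamma$ and $\mathbb E[ee']\preceq\nu I$. Thus $\mathbb E\mathcal Q(\tilde h)\le\mathbb E\Psi(z)+\eta$. The quadratic form in (14) is positive definite, so

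$$2\,\mathbb E\mathcal Q(\tilde h)\le2+\gamma\rho^2\big(\operatorname{opt}(C)-C\cdot X(\Gamma)\big)+\Lambda\eta.$$

This proves (a).

For (b), let $z$ be uniform on the four vectors of Theorem 4.1(b), and put $\Gamma_v=\mathbb E[zz']$. Take $\tilde h=\mu+Hz+\sqrt\nu\,g$, with $g$ standard normal and independent of $z$. Jensen's inequality gives $\mathbb E\mathcal Q(\tilde h)\ge\mathbb E\Psi(z)\ge1-\Lambda\eta$. □

Taking $C=0$ in (a) shows that $0\le Z(\mu,\Sigma(\Gamma))\le2$ on $\mathcal G$.

**5.2. Size of semidefinite formulations.** The *psd rank* of a nonnegative matrix $M$ is the least $s$ for which $M_{ij}=A_i\cdot B_j$ with positive semidefinite $s\times s$ matrices. We use two known facts.

The first is the factorization argument of Fiorini et al. [7] and Gouveia et al. [9]. Evaluate finitely many affine functions, each nonnegative on a formulation of size $s$, at finitely many of its points. The resulting matrix has psd rank at most $s+1$. Indeed, restrict the matrix inequality to its minimal face, where it is strictly feasible. By duality, each function then equals $U\cdot\mathcal A+u_0$ with $U\succeq0$ and $u_0\ge0$.

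The second is due to Lee et al. [12].

**Lemma 5.2.** *For large $n$, the matrix with entries $(\sum_{i\in I}v_i)^2-\frac12$, indexed by sets $I\subseteq\{1,\dots,n\}$ of odd size and vectors $v\in\{\pm1\}^n$, has psd rank at least $2^{n^{1/10}}$.*

*Proof.* A degree-$\ell$ pseudo-density on $\{0,1\}^\ell$ is a function $D$ with $\mathbb ED=1$ and $\mathbb E[Dg^2]\ge0$ whenever $\deg g\le\ell/2$. Expectations are uniform. Suppose $F:\{0,1\}^\ell\to[0,1]$ has $\mathbb E[DF]<-\epsilon_0$, with $0<\epsilon_0\le1$, and $n\ge2\ell$. By [12, Theorem 3.8], the matrix $(F(x_I))$, with $|I|=\ell$ and $x\in\{0,1\}^n$, has psd rank at least

$$\Big(\frac{c_0\,\epsilon_0\,n}{\ell^3\|D\|_\infty\log n}\Big)^{\ell/4}\Big(\frac{\epsilon_0}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb EF},$$

where $c_0>0$ is absolute. For odd $\ell\ge3$, [12, §5.1] supplies such a $D$ with $\|D\|_\infty\le\ell^{3/2}$ and $\mathbb E[D(\sum_ix_i-\ell/2)^2]=0$.

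Take $F=((\sum_ix_i-\ell/2)^2-1/8)/\ell^2$ and $\epsilon_0=1/(9\ell^2)$, with $\ell$ the least odd integer above $n^{1/10}$. Under $v=2x-\mathbf 1$, the matrix $(4\ell^2F(x_I))$ is a submatrix of ours, and the bound follows. □

**Theorem 5.1.** *There are absolute constants $c,\kappa_0>0$ such that the following holds. Let $W$ be any real matrix with complete recourse, let $\epsilon\ge0$, and suppose $\kappa:=\min(\omega(W),1/\epsilon)\ge\kappa_0$. Then there are $q\ge0$ and $\mu$ for which every $\epsilon$-accurate formulation has size at least $2^{\kappa^c}$.*

*Proof.* Let $k=\lfloor\kappa/4\rfloor$, and apply Theorem 3.1 and Lemma 5.1. Let $\mathcal C$ be an $\epsilon$-accurate formulation of size $s$. For $\zeta=(Y,y_0)\in\mathcal C$, put

$$\ell(\zeta,\Gamma)=\big(\Sigma(\Gamma)\cdot Y+y_0-1\big)/\Delta.$$

This function is affine in each argument. Since $2\epsilon\le\Delta\delta$, its infimum over $\zeta$ is within $\delta$ of $f(\Gamma)$.

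For a set $I$ of odd size, let $C_I=-\mathbf 1_I\mathbf 1_I'/n$. Then $\|C_I\|\le1$ and $\operatorname{opt}(C_I)=-1/n$. Lemma 5.1(a) gives

$$\max_{\Gamma\in\mathcal G}\ \inf_{\zeta\in\mathcal C}\big[C_I\cdot X(\Gamma)+\ell(\zeta,\Gamma)\big]\le-1/n+2\delta.$$

The set $\mathcal G$ is compact, so the maximum and infimum can be exchanged (Sion [18]). Thus, for some $\zeta_I\in\mathcal C$, the affine function

$$-1/n+3\delta-C_I\cdot X(\Gamma)-\ell(\zeta_I,\Gamma)$$

is nonnegative on $\mathcal G$. It therefore equals $B_I\cdot\Gamma$ on $\mathcal G$ for some $B_I\succeq0$. Evaluating at $\Gamma_v$ and using $5\delta=1/(2n)$, we find

$$\frac1n\Big(\Big(\sum_{i\in I}v_i\Big)^2-\frac12\Big)=B_I\cdot\Gamma_v+\big(\ell(\zeta_I,\Gamma_v)+2\delta\big).$$

The first term has psd rank at most $d$. By Lemma 5.1(b), the function $\ell(\cdot,\Gamma_v)+2\delta$ is nonnegative on $\mathcal C$. Hence the second term has psd rank at most $s+1$. Lemma 5.2 now gives $s+1+d\ge2^{n^{1/10}}$, where $n=\lfloor k^{c_1}\rfloor$ and $d=O(n^2)$. □

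Theorems 2.1 and 5.1 prove (4), and they yield the classification. A quantity is *quasi-polynomial* if it is at most $\exp((\log m)^{O(1)})$. In the next corollary, constants may depend on the class.

**Corollary 5.1.** *Let $\mathcal W$ be a class of matrices with complete recourse.*

(a) *The following are equivalent on $\mathcal W$: $\operatorname{sc}(W)$ is quasi-polynomial; $N(W)$ is quasi-polynomial; $\omega(W)\le(\log m)^{O(1)}$.*

(b) *Suppose that $\mathcal W$ contains, up to row operations, every minor with complete recourse of each of its members. If $\omega$ is bounded on $\mathcal W$, then $\operatorname{sc}(W)$ is polynomial in $m$. Otherwise, for every large $k$, some member with at most $3k$ columns has $\operatorname{sc}(W)\ge2^{k^c}$.*

*Proof.* Part (a) follows from (4). The bounded case of (b) is Theorem 2.1. In the unbounded case, Theorem 3.1 provides a member with at most $3k$ columns and a spread face of order $k$. The proof of Theorem 5.1 uses only this face. □

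**5.3. Computational hardness.** The same construction restricts all algorithms. We state the result for circuits, which may depend on the matrix.

**Theorem 5.2.** *There are absolute constants $c,C_0,\kappa_0>0$ such that the following holds. Let $W$ be a rational matrix with complete recourse and encoding length $L$, and let $\kappa_0\le\kappa\le\omega(W)$. Suppose a circuit of size $t$ performs either of the following tasks for this matrix, on all rational inputs of length at most $L^{C_0}$:*

(a) *evaluating $Z(\mu,\Sigma)$ within relative error $1/\kappa$, given $q,\mu,\Sigma$;*

(b) *computing the maximum of a given convex quadratic function over $\Pi(q)$, given $q$.*

*Then a circuit of size $tL^{C_0}$ computes the maximum cut value of every graph with at most $\kappa^c$ nodes.*

*Proof.* Apply Theorem 3.1 and Lemma 5.1 with $k=\lfloor\kappa^{c_2}\rfloor$, for a small absolute constant $c_2$. Given a graph on $n$ nodes, let $C$ be its Laplacian divided by $n$. Then $\|C\|\le1$, and the maximum cut value is $n\operatorname{opt}(C)/4$. It suffices to find $\operatorname{opt}(C)$ within $2\delta$.

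For (a), the function $\Phi(\Gamma)=C\cdot X(\Gamma)+f(\Gamma)$ is concave, because mixing distributions with the same mean mixes their covariances. Its values lie in $[-k,k]$. By Lemma 5.1, its maximum is within $\delta$ of $\operatorname{opt}(C)$.

This maximum can be estimated within $\delta$ in randomized time $k^{O(1)}$, using evaluations with a sufficiently small inverse polynomial error. To see this, shrink $\mathcal G$ toward $I/d$ by the factor $1-k^{-3}$, which loses at most $2k^{-2}$. Within the affine hull, concavity makes $\Phi$ Lipschitz with constant $k^{O(1)}$ on an inverse polynomial neighborhood of the smaller set. Average $\Phi$ over a cube of inverse polynomial side. The partial derivatives of the average are expected difference quotients, which can be sampled, and projected gradient ascent applies. See Belloni et al. [2] for sharper results of this kind.

The given circuit evaluates $\Phi$ with error at most $k/\kappa$, which suffices when $c_2$ is small. Repeat the algorithm and take the median, so that the failure probability is below $2^{-n^2}$. One choice of the random bits then works for all graphs.

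For (b), let $Y\succ0$ be the matrix of the form $|z|^2-\gamma x'Cx$. In the notation of Lemma 5.1,

$$\max_{p\in\Pi(q)}\big[2\mu'p+(H'p+b)'Y^{-1}(H'p+b)\big]=\max_z\big[2\Psi(z)-z'Yz\big].$$

By (14) for $\Psi$ and Theorem 4.1(b), this value is within $\Lambda\eta$ of $1+2\Delta\operatorname{opt}(C)$. One evaluation therefore suffices. □

In particular, suppose a class contains, for each $k$, a matrix of encoding length $k^{O(1)}$ and linking rank at least $k$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, problem (2) has no fully polynomial approximation scheme on that class. Convex quadratic maximization over its dual polytopes then has no polynomial algorithm either. For bounded linking rank, Theorem 2.1 solves the latter problem by enumeration.

**5.4. Risk aversion and scope.** The lower bounds extend to every nonconstant disutility function $\mathbb U(y)=\max_i(\alpha_iy+\beta_i)$ with $\alpha_i\ge0$. Put $\bar\alpha=\max_i\alpha_i$. Since $\mathcal Q\ge0$,

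$$\Big|\frac{\mathbb U(\lambda\mathcal Q(h))}{\lambda\bar\alpha}-\mathcal Q(h)\Big|\le\frac{\max_i|\beta_i|}{\lambda\bar\alpha}.$$

Scaling the costs by a large $\lambda$ therefore recovers (2) with an arbitrarily small additional error, which the preceding proofs tolerate.

The lower bounds choose the costs and moments after the matrix is given. They make no claim about a prescribed cost vector or a restricted family of covariances, and they do not exclude constant-factor approximations. The exponent $c$ is very small and has not been optimized. For classes that are not minor-closed, (4) does not separate polynomial from quasi-polynomial size.
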